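\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\low}[1]{\underline{#1}}

\title{Convergence and Rates of Convergence to Equilibrium States for Fluid Models of Open Networks of Many-server Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence to equilibrium for many-server fluid models with general service times has been studied mainly for a single station. We consider open networks of such stations, in which both served and abandoning fluid may be rerouted. We show that every solution converges to the set of equilibrium states, at all loads, if the service time distributions are nonlattice with finite means and the patience time distributions are continuous. We then determine the rate of convergence in total variation. For this we assume that, at critically loaded and overloaded stations, the service time distribution has an absolutely continuous component and the patience time distribution is Lipschitz with positive slope at the equilibrium waiting time. If the service times and the initial remaining service times have exponentially bounded tails, the rate is exponential. If the heaviest integrated service time tail is subexponential, belongs to a station that receives traffic, and makes the initial tails negligible, the distance to equilibrium has exactly the order of that tail.
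\end{abstract}

\section{Introduction}

This paper studies the long-time behavior of fluid models for networks of many-server queues with general service and patience time distributions. The fluid model of one such queue and its equilibrium state go back to \citet{Whitt2006}. Limit theorems were proved by \citet{KR2010}, who track ages following \citet{KaR2011}, and by \citet{Zhang2013}, who tracks residual times. To use the equilibrium as an approximation, one needs to know whether the fluid model approaches it, and how fast.

Our starting point is Theorem~1 of \citet{LZ2014}, which we quote in its arXiv version. It asserts convergence for a single station with a constant arrival rate, a continuous service time distribution with finite mean, and a Lipschitz patience time distribution. In the critically loaded and overloaded cases, the argument there passes from a time average to a pointwise limit without justification, so we do not rely on it. \citet{AKKR2023} proved convergence to a unique equilibrium at noncritical loads when the service hazard rate is nonincreasing, or bounded away from zero and infinity. They also treated a multiclass priority queue. \citet{Kang2026} studied critical load and overload for a broad class of service time distributions through nonlinear Volterra equations. For exponential service times, \citet{LW2011b} obtained exponentially fast convergence under regularity conditions. All these results concern one server pool.

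In applications, customers move between pools, return after service, and call again or go elsewhere after abandoning. \citet{MMR1998} developed Markovian models with these features. Non-Markovian fluid networks with routing after service were formulated by \citet{LW2011a} and \citet{KP2024}. Feedback prevents one from applying a single-station theorem to one station after another, since no input is known to converge beforehand. Moreover, a station with general service times can store an oscillation in its server pool and pass it on through both its departures and its abandonments.

We obtain two results. Theorem~\ref{thm:conv} proves global convergence to the set of equilibrium states for open networks with routing after service and after abandonment. It requires nonlattice service times with finite means and continuous patience time distributions. Theorem~\ref{thm:rate} gives rates in total variation, under a regularity condition at the stations that are not underloaded (Assumption~\ref{as:rate}). Exponential tails give an exponential rate. A subexponential bound on the integrated service time tails and the initial tails gives the same bound on the distance to equilibrium, and this order is attained. Critically loaded stations are allowed in both theorems. To our knowledge, convergence for such networks with general service times has not been established before, and the rates are new already for one station.

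The method is a minimum principle. Asymptotic \emph{lower} bounds on the input of a station pass to both of its outputs without loss, and conservation of mass then supplies the upper bounds. Several ingredients are known. The virtual buffer is from \citet{Zhang2013} and \citet{LZ2019}. The fact that fluid enters service at the arrival rate when servers are idle, and at the completion rate otherwise, is basic in \citet{KaR2011} and \citet{AKKR2023}. The traffic equation is of the type in \citet{GM1984}, and weighted total mass is the usual Lyapunov function for Jackson networks. Wiener's theorem is a classical tool of renewal theory, and our weight functions adapt the argument behind Kesten's bound for subexponential distributions \citep{FKZ2013}.

Section~\ref{sec:model} defines the fluid model, and Section~\ref{sec:main} describes the equilibria and states the theorems. Section~\ref{sec:prelim} collects basic relations and explains the idea. The theorems are proved in Sections~\ref{sec:conv} and~\ref{sec:rate}, with auxiliary lemmas in Appendix~\ref{sec:aux}. Section~\ref{sec:concl} contains closing remarks.

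\section{Fluid Models of Many-server Queueing Networks}
\label{sec:model}

Write $C_x=(x,\infty)$, and $F^c=1-F$ for a distribution function $F$. We identify a nondecreasing right-continuous function $N$ with its measure, so that $N(s,t]=N(t)-N(s)$. Its almost everywhere derivative is $N'$. Convolution is denoted by $*$, the length of an interval $I$ by $|I|$, and the total variation measure and norm of a signed measure $\nu$ by $|\nu|$ and $\|\nu\|$. Vector inequalities are componentwise.

There are $J$ stations, each serving in order of arrival. Station $i$ has a server pool of size $n_i\in(0,\infty)$, service time distribution $G_i$, patience time distribution $F_i$ and external arrival rate $\alpha_i\ge0$. A fraction $p_{ij}$ of the fluid served at $i$, and a fraction $\tilde p_{ij}$ of the fluid abandoning $i$, move at once to station $j$. The matrices $P=(p_{ij})$ and $\tilde P=(\tilde p_{ij})$ are substochastic. We drop the index $i$ when discussing one station.

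Let $E(t)$, $t\in\R$, be the cumulative arrivals. They vanish for all sufficiently negative $t$, and the arrivals up to time $0$ form the initial buffer content. The \emph{virtual buffer} keeps fluid until its turn for service comes, even if it has already abandoned. Let $B(t)\le E(t)$ be the amount that has left the virtual buffer by time $t\ge0$, with $B(0)=0$. Both functions are nondecreasing and right-continuous. Label the fluid by $b>0$ in order of arrival. Label $b$ arrives at time $e(b)$ and is scheduled for service at time $\sigma(b)\ge e(b)$, where
\[
e(b)=\inf\{t:E(t)\ge b\},\qquad \sigma(b)=\inf\{t\ge0:B(t)\ge b\}.
\]
Let $\cR(t)(C_x)$ be the content of the virtual buffer with remaining patience time above $x$, and let $\cZ(t)(C_x)$ be the content of the server pool with remaining service time above $x$. With $A(t)$ the cumulative amount entering service, the \emph{fluid dynamic equations} are, for $t\ge0$,
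\begin{align}
\cR(t)(C_x)&=\int_{B(t)}^{E(t)}F^c(x+t-e(b))\,db,\quad x\in\R,\label{eq:R}\\
A(t)&=\int_0^{B(t)}F^c(\sigma(b)-e(b))\,db,\label{eq:A}\\
\cZ(t)(C_x)&=\cZ(0)(C_{x+t})+\int_{(0,t]}G^c(x+t-s)\,dA(s),\quad x\ge0.\label{eq:Z}
\end{align}
Put $R=E-B$, $Q(t)=\cR(t)(C_0)$, $Z(t)=\cZ(t)(C_0)$ and $X=Q+Z$. The service completion and abandonment processes are
\begin{equation}\label{eq:SL}
S(t)=Z(0)+A(t)-Z(t),\qquad L(t)=Q(0)+E(0,t]-A(t)-Q(t).
\end{equation}
The non-idling constraint and the routing equation are, for $t\ge0$,
\begin{gather}
(n_i-Z_i(t))\wedge R_i(t)=0,\label{eq:idle}\\
E_i(0,t]=\alpha_it+\sum_j\big(p_{ji}S_j(t)+\tilde p_{ji}L_j(t)\big).\label{eq:route}
\end{gather}

An initial condition specifies, at each station, $E$ on $(-\infty,0]$ and a finite measure $\cZ(0)$ on $(0,\infty)$. It is \emph{valid} if \eqref{eq:idle} holds at $t=0$ and $F^c(-e(b))>0$ for $0<b\le E(0)$. The latter condition only discards initial fluid that has abandoned with certainty.

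The waiting time at the head of the virtual buffer is
\[
w(t)=t-\theta(t),\qquad\text{where }\theta(t)=t\wedge\inf\{s:E(s)>B(t)\}.
\]
If $E$ and $B$ are continuous, a change of variable turns \eqref{eq:R} and \eqref{eq:A} into
\[
\cR(t)(C_x)=\int_{t-w(t)}^tF^c(x+t-s)\,dE(s),\qquad A(t)=\int_0^tF^c(w(s))\,dB(s).
\]
These are the equations of \citet{LZ2019}. For one station without routing, they are those of \citet{Zhang2013} and \citet{LZ2014}. The labels let us include atoms as well.

We assume the following throughout.

\begin{assumption}\label{as:GF}
Each $G_i$ has $G_i(0)=0$, has finite mean $1/\mu_i$, and is nonlattice, that is, not concentrated on $\{h,2h,\dots\}$ for any $h>0$. Each $F_i$ is a continuous distribution function with $F_i(0)=0$.
\end{assumption}

\begin{assumption}\label{as:open}
The network is open: there are a vector $v$ with positive entries and a number $\varrho<1$ such that $Pv\le\varrho v$ and $\tilde Pv\le\varrho v$.
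\end{assumption}

Assumption~\ref{as:open} holds with $v=\mathbf 1$ if all row sums are less than one. It holds with $v=\sum_{k\ge0}P^k\mathbf 1$ if $P$ has spectral radius less than one and $\tilde P$ is diagonal with entries less than one. This covers every open Jackson routing, with or without retrials.

A solution exists for every valid initial condition (Lemma~\ref{lem:exist}). Our results apply to every solution, so uniqueness is not needed.

\section{Convergence to Equilibrium States}
\label{sec:main}

Let $c_i=n_i\mu_i$. The equilibrium arrival rates solve the traffic equation
\begin{equation}\label{eq:traffic}
\lambda=\Phi(\lambda),\qquad \Phi(x)=\alpha+P^{\top}(x\wedge c)+\tilde P^{\top}(x-c)^+.
\end{equation}
The map $\Phi$ is monotone on $[0,\infty)^J$. The increments of $x_j\wedge c_j$ and $(x_j-c_j)^+$ have the same sign and add up to that of $x_j$. Hence $\Phi$ contracts the norm $\sum_iv_i|x_i|$ by the factor $\varrho$, and \eqref{eq:traffic} has a unique solution.

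Station $i$ is \emph{underloaded}, \emph{critically loaded} or \emph{overloaded} according as $\lambda_i<c_i$, $\lambda_i=c_i$ or $\lambda_i>c_i$. In the last two cases we call it \emph{saturated}. Its throughput is $a_i=\lambda_i\wedge c_i$ and its abandonment rate is $r_i=(\lambda_i-c_i)^+$. Its equilibrium waiting times form the compact interval
\[
\Omega_i=[\omega_i^-,\omega_i^+]=
\begin{cases}
\{0\},&\lambda_i<c_i,\\
\{x\ge0:\lambda_iF_i^c(x)=c_i\},&\lambda_i\ge c_i.
\end{cases}
\]
Let $G_{e,i}(x)=\mu_i\int_0^xG_i^c(s)\,ds$. For $\omega\in\Omega_i$, define
\begin{equation}\label{eq:equil}
\cR_{i,\infty}^{\omega}(C_x)=\lambda_i\int_0^\omega F_i^c(x+s)\,ds,\qquad
\cZ_{i,\infty}(C_x)=\frac{a_i}{\mu_i}G_{e,i}^c(x).
\end{equation}
Each choice of $\omega_i\in\Omega_i$ gives an \emph{equilibrium state}: the functions $E_i(t)=\lambda_i(t+\omega_i)^+$ and $B_i(t)=\lambda_it$ yield a solution that stays at \eqref{eq:equil}.

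\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:GF} and~\ref{as:open}, every fluid model solution with a valid initial condition has the following properties at every station, as $t\to\infty$.
\begin{enumerate}
\item[(a)] For every $h>0$, the increments of $E_i,A_i,S_i,L_i$ over $(t,t+h]$ converge to $\lambda_ih$, $a_ih$, $a_ih$, $r_ih$, respectively.
\item[(b)] Let $\omega_i(t)$ be the point of $\Omega_i$ nearest to $w_i(t)$. Then $w_i(t)-\omega_i(t)\to0$ and
\[
\sup_{x\in\R}\big|\cR_i(t)(C_x)-\cR_{i,\infty}^{\omega_i(t)}(C_x)\big|
+\sup_{x\ge0}\big|\cZ_i(t)(C_x)-\cZ_{i,\infty}(C_x)\big|\to0.
\]
\end{enumerate}
In particular, if each $\Omega_i$ is a single point, every solution converges to the unique equilibrium state.
\end{theorem}

The setting of \citet{LZ2014} is the case $J=1$, $P=\tilde P=0$, with $G$ continuous and $F$ Lipschitz. When $\Omega_i$ is not a point, we claim convergence of $w_i$ to the set $\Omega_i$ only. The nonlattice condition cannot be dropped, since deterministic service times produce periodic solutions \citep{LW2011c}.

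For rates we need some regularity at the saturated stations.

\begin{assumption}\label{as:rate}
At every saturated station, $G_i$ has a nonzero absolutely continuous component, $F_i$ is Lipschitz continuous, and there are $\omega_i\in\Omega_i$ and $\kappa>0$ such that
\begin{equation}\label{eq:slope}
|F_i(x)-F_i(\omega_i)|\ge\kappa|x-\omega_i|,\qquad 0\le x\le\omega_i+1.
\end{equation}
\end{assumption}

By monotonicity, \eqref{eq:slope} holds for some $\kappa$ whenever $F_i$ has a positive derivative at $\omega_i$ (a right derivative if $\omega_i=0$). It implies $\Omega_i=\{\omega_i\}$. Put $\omega_i=0$ at underloaded stations, and define
\begin{align*}
\Delta(t)&=\sum_i\Big(\|\cR_i(t)-\cR_{i,\infty}^{\omega_i}\|+\|\cZ_i(t)-\cZ_{i,\infty}\|+|w_i(t)-\omega_i|\Big),\\
\Gamma(t)&=\sum_i\Big(G_{e,i}^c(t)+\cZ_i(0)(C_t)\Big).
\end{align*}
A distribution $H$ on $[0,\infty)$ with unbounded support is \emph{subexponential} if $(H*H)^c(t)/H^c(t)\to2$. This implies $H^c(t+x)/H^c(t)\to1$ for every $x$ \citep[Chapter~3]{FKZ2013}.

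\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:GF}--\ref{as:rate}, every fluid model solution with a valid initial condition satisfies the following.
\begin{enumerate}
\item[(a)] If $\Gamma(t)=O(e^{-\gamma t})$ for some $\gamma>0$, then $\Delta(t)=O(e^{-\gamma't})$, where $\gamma'>0$ depends only on $\gamma$ and the network parameters.
\item[(b)] If $\Gamma(t)=O(H^c(t))$ for a subexponential distribution $H$, then $\Delta(t)=O(H^c(t))$.
\item[(c)] Suppose that the hypothesis of (b) holds with $H=G_{e,j}$, where $\lambda_j>0$ and $\cZ_j(0)(C_t)=o(G_{e,j}^c(t))$. Then
\[
0<\liminf_{t\to\infty}\frac{\Delta(t)}{G_{e,j}^c(t)}\le\limsup_{t\to\infty}\frac{\Delta(t)}{G_{e,j}^c(t)}<\infty.
\]
\end{enumerate}
\end{theorem}

The distribution $G_e$ is subexponential when $G$ is lognormal, Weibull with shape less than one, or Pareto with finite mean. For example, suppose the network starts empty, all $\lambda_i$ are positive, and the heaviest service time tail is Pareto with index $p>1$. Then, under the three assumptions, $\Delta(t)$ has exact order $t^{1-p}$. No second moment is required.

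Some condition like Assumption~\ref{as:rate} is needed. If $G$ and $\cZ(0)$ are purely atomic and the servers stay busy, then $\cZ(t)$ stays atomic and does not converge in total variation. For the slope condition, take one critically loaded station without routing, with exponential service times, $\cZ(0)=\cZ_\infty$, $w(0)>0$, and $F(x)=x^2$ near zero. Then $w'=-F(w)/F^c(w)$, so $w(t)\sim1/t$.

\section{Preliminary Analysis}
\label{sec:prelim}

We regard $A$, $S$ and $L$ as measures on $\R$ carried by $(0,\infty)$. The function $\theta$ is nondecreasing, and its definition gives
\begin{equation}\label{eq:fcfs}
e(b)<\theta(t)\ \Longrightarrow\ \sigma(b)\le t\ \Longrightarrow\ e(b)\le\theta(t).
\end{equation}
Consequently,
\begin{equation}\label{eq:Rb}
\int_{(t-w(t),t]}F^c(x+t-s)\,dE(s)\le\cR(t)(C_x)\le\int_{[t-w(t),t]}F^c(x+t-s)\,dE(s).
\end{equation}
By \eqref{eq:R} and \eqref{eq:A}, $E(t)-A(t)-Q(t)=\int_0^{E(t)}F(t\wedge\sigma(b)-e(b))\,db$. Thus, for a Borel set $I\subset(0,\infty)$,
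\[
L(I)=\iint\mathbf 1\{e(b)+y\in I,\ e(b)+y\le\sigma(b)\}\,dF(y)\,db.
\]
Together with \eqref{eq:fcfs}, this yields
\begin{equation}\label{eq:Lb}
\iint\mathbf 1\{s+y\in I,\ y<w(s+y)\}\,dF(y)\,dE(s)\le L(I)\le(F*E)(I).
\end{equation}
For the server pool, \eqref{eq:Z} and \eqref{eq:SL} give
\begin{align}
S&=\cZ(0)+G*A,\label{eq:S}\\
S(t,t+T]&=\cZ(t)((0,T])+\int_{(t,t+T]}G(t+T-s)\,dA(s).\label{eq:shift}
\end{align}
A label that arrives at a time $t>0$ with $Z(t)<n$ has $\sigma(b)=e(b)$. Also, $Z'(t)=0$ wherever $Z$ is differentiable and equals its upper bound $n$. Hence, almost everywhere on $(0,\infty)$,
\begin{equation}\label{eq:dich}
A'\ge E'\ \text{ on }\{Z<n\},\qquad A'=S'\ \text{ on }\{Z=n\}.
\end{equation}

Define the centered flows on $\R$ by
\[
\hat E=E-\lambda\,dt,\quad \hat A=A-a\,dt,\quad \hat S=S-a\,dt,\quad \hat L=L-r\,dt.
\]
By \eqref{eq:SL}, \eqref{eq:route} and \eqref{eq:traffic}, on $(0,\infty)$ we have
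\begin{equation}\label{eq:center}
dX_i=\hat E_i-\hat S_i-\hat L_i,\qquad \hat E_i=\sum_j(p_{ji}\hat S_j+\tilde p_{ji}\hat L_j).
\end{equation}
The vectors $\beta=v-Pv$ and $\tilde\beta=v-\tilde Pv$ have positive entries, and for $0\le s\le t$,
\begin{equation}\label{eq:mass}
\sum_iv_i\big(X_i(s)-X_i(t)\big)=\sum_i\big(\beta_i\hat S_i(s,t]+\tilde\beta_i\hat L_i(s,t]\big).
\end{equation}

We say that a measure $N$ \emph{has rate} $x$ if $N(t,t+h]\to xh$ for every $h>0$. Its \emph{lower rate} is
\[
\low N=\inf_{h>0}\ \liminf_{t\to\infty}\frac{N(t,t+h]}{h}.
\]
Our flows have finite lower rates by Lemma~\ref{lem:bound}. As $t\to\infty$,
\begin{equation}\label{eq:test}
\int f(s-t)\,dN(s)\ge\low N\int f(s)\,ds-o(1),
\end{equation}
uniformly over the functions $f:\R\to[0,1]$ that vanish outside a fixed bounded set and whose upper level sets are intervals. Indeed, for indicators of intervals this follows by using a finite grid, and one then integrates over the level sets. If $N$ has a rate, the same argument gives the matching upper bound.

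\paragraph{Intuition.}
By \eqref{eq:S} and \eqref{eq:dich}, the rate into service is at least the arrival rate or at least an average of its own past values. It therefore cannot reach a new minimum below the arrival rate. It also cannot settle below $c$ while all servers are busy. This suggests $\low S\ge\low E\wedge c$. If $\low E\ge c$, the capacity constraint leaves no room for oscillation, and the surplus has to abandon. Hence $\low E\ge\Phi(\low E)$, so all flows are asymptotically at least their equilibrium values. By \eqref{eq:mass}, any excess drains mass from the network, and this cannot go on forever.

\section{Proof of the Convergence}
\label{sec:conv}

The first two propositions concern one station of the network. Neither requires its input to converge. We use the following form of Wiener's theorem \citep[Chapter~9]{Rudin1991}: if $f\in L^1(\R)$ has a Fourier transform without real zeros, $\phi$ is bounded and measurable, and $f*\phi=0$, then $\phi=0$ a.e. It applies to the density of $G_e$. The transform of this density equals $1$ at $u=0$ and $\mu(1-\int e^{-\mathrm{i}us}dG(s))/(\mathrm{i}u)$ at $u\ne0$, which is nonzero since $G$ is nonlattice.

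\begin{proposition}\label{prop:min}
We have $\low S\ge\low A\ge\low E\wedge c$. If $\low E\ge c$, then $A$ has rate $c$.
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{eq:S} and Fatou's lemma. For the rest we may assume $\low E>0$. By Lemma~\ref{lem:bound}, the translates of $A$ are vaguely relatively compact. Let $A(t_k+\cdot)\to A^*$ vaguely, where $t_k\to\infty$. It suffices to show that $A^*\ge(\low E\wedge c)\,dt$, with equality if $\low E\ge c$.

Fix $0<x<\low E\wedge c$, and take any $h>0$ with $F^c(h)\low E>x$. Define the bounded functions
\[
y(t)=A(t-h,t]/h,\qquad y^*(t)=A^*(t-h,t]/h,\qquad z=y\wedge x.
\]
Then $y(t_k+t)\to y^*(t)$ for all but countably many $t$. Averaging \eqref{eq:Z} gives
\begin{equation}\label{eq:avg}
\frac{\mu}{h}\int_{t-h}^tZ(s)\,ds=G_e*y(t)+o(1).
\end{equation}

Let $t\ge h$. If $Z(t)=n$, then $A(t-h,t]\ge S(t-h,t]$, so $y(t)\ge G*y(t)$. If $Z(t)<n$, then $B(t)=E(t)$. In this case all the fluid that arrived in $(t-h,t]$ was scheduled in that interval after waiting less than $h$, so $A(t-h,t]\ge F^c(h)E(t-h,t]$. Therefore, for all large $t$,
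\begin{equation}\label{eq:alt}
Z(t)<n\ \Longrightarrow\ y(t)\ge x,
\end{equation}
and in both cases $z(t)\ge G*z(t)$. Since
\[
G_e*z(t)=\mu\int_0^t\big(z(s)-G*z(s)\big)\,ds,
\]
the function $G_e*z$ is eventually nondecreasing. It has a limit $m\in[0,x]$. Dominated convergence gives $G_e*(y^*\wedge x)\equiv m$, and Wiener's theorem gives $y^*\wedge x=m$ a.e.

Suppose $m<x$. Then $y^*=m$ a.e. By \eqref{eq:alt}, for almost every $t$ we have $Z(t_k+t)=n$ for all large $k$. Letting $k\to\infty$ in \eqref{eq:avg} at $t=t_k$ gives $c=m$, a contradiction. Hence $y^*\ge x$ a.e. As $h\downarrow0$, the measure $y^*(t)\,dt$ converges vaguely to $A^*$. So $A^*\ge x\,dt$, and we let $x\uparrow\low E\wedge c$.

If $\low E\ge c$, we now have $y^*\ge c$ for every $h$. On the other hand, \eqref{eq:avg} and $Z\le n$ give $G_e*y^*\le c$ everywhere. Thus $y^*=c$ a.e., and $A^*=c\,dt$.
\end{proof}

\begin{proposition}\label{prop:ab}
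Suppose $\low E\ge\ell\ge c$, and let $[x^-,x^+]=\{x\ge0:\ell F^c(x)=c\}$. Then $\liminf_{t\to\infty}w(t)\ge x^-$ and $\low L\ge\ell-c$. Moreover, for every $T>0$,
\begin{equation}\label{eq:wmono}
w(t)\wedge x^+\ge w(t-T)\wedge x^+-o(1).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:min}, $A$ has rate $c$. So for fixed $T$ and $x\in[0,x^+]$, Lemma~\ref{lem:wait} applies on $[t-T,t]$ with $\eta=o(1)$. The choice $x=x^+$ gives \eqref{eq:wmono}. The other claims are trivial if $x^-=0$. Otherwise take $x<x^-$. Then $\ell F^c(x)>c$, and a large $T$ gives $\liminf w(t)\ge x$. Hence $\liminf w(t)\ge x^-$. Now \eqref{eq:Lb} and Fatou's lemma give $\low L\ge\ell F(x)$ for every $x<x^-$, and $\ell F(x^-)=\ell-c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The two propositions and \eqref{eq:route} show that the vector $\low E$ satisfies $\low E\ge\Phi(\low E)$. Iterating the monotone contraction $\Phi$ gives
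\begin{equation}\label{eq:lower}
\low E_i\ge\lambda_i,\qquad \low S_i\ge\low A_i\ge a_i,\qquad \low L_i\ge r_i.
\end{equation}
Let $F_d(x)=\int_0^xF^c(s)\,ds$, and define
\[
Y_i(t)=X_i(t)-\frac{a_i}{\mu_i}-\lambda_iF_{d,i}\big(w_i(t)\wedge\omega_i^+\big),\qquad W=\sum_iv_iY_i.
\]
These functions are bounded by Lemma~\ref{lem:bound}. From \eqref{eq:Z}, \eqref{eq:Rb}, \eqref{eq:test} and \eqref{eq:lower}, we get $\liminf Y_i(t)\ge0$. By \eqref{eq:mass}, and by \eqref{eq:wmono} with $\ell=\lambda_i$ at the saturated stations, for every $T>0$,
\[
\sum_i\big(\beta_i\hat S_i(t-T,t]+\tilde\beta_i\hat L_i(t-T,t]\big)\le W(t-T)-W(t)+o(1).
\]

Take $t_k\to\infty$ such that $W(t_k)\to\limsup_{t\to\infty}W(t)$. Along this sequence, the right-hand side has upper limit at most zero. By \eqref{eq:lower}, each term on the left has a nonnegative lower limit on every subinterval. Using also \eqref{eq:center}, we conclude that for every bounded interval $I\subset(-\infty,0]$ and every $T>0$,
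\begin{equation}\label{eq:along}
\hat S_i(t_k+I),\quad \hat L_i(t_k+I),\quad \hat E_i(t_k+I),\quad X_i(t_k)-X_i(t_k-T)\quad\text{all tend to }0.
\end{equation}
We show that $\limsup_kY_i(t_k)\le0$ at every station.

\paragraph{Underloaded.}
By \eqref{eq:shift}, \eqref{eq:test} and \eqref{eq:along},
\[
\limsup_k\cZ(t_k-T)((0,T])\le aT-a\int_0^TG(s)\,ds\le\frac a\mu.
\]
Thus $\limsup_kZ(t_k-T)\le a/\mu+\sup_t\cZ(t)(C_T)$. By Lemma~\ref{lem:bound}, this bound tends to $a/\mu<n$ as $T\to\infty$. For large $T$ we therefore have $X(t_k-T)=Z(t_k-T)$ for all large $k$. Using \eqref{eq:along} and letting $T\to\infty$ gives $\limsup_kX(t_k)\le a/\mu$.

\paragraph{Critically loaded and overloaded.}
We first claim that
\begin{equation}\label{eq:wup}
\limsup_kw(t_k)\le\omega^+.
\end{equation}
Otherwise, for some $h>0$, we have $w(t_k)\ge\omega^++2h$ along a subsequence. Since $\theta$ is nondecreasing, $w\ge\omega^++h$ on $(t_k-h,t_k]$. Along the subsequence, \eqref{eq:Lb} then gives
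\[
\liminf_kL(t_k-h,t_k]\ge\lambda hF(\omega^++h)>rh,
\]
contrary to \eqref{eq:along}. Now \eqref{eq:Rb}, \eqref{eq:along} and the grid argument used for \eqref{eq:test} yield $Q(t_k)=\lambda F_d(w(t_k)\wedge\omega^+)+o(1)$. Since $Z\le n=a/\mu$, we get $\limsup_kY(t_k)\le0$.

\medskip
It follows that $\limsup W(t)\le0$, and so $Y_i(t)\to0$ for every $i$. As $W$ converges, \eqref{eq:along} and \eqref{eq:wup} hold for \emph{every} sequence $t_k\to\infty$. Thus $E$, $S$ and $L$ have the stated rates. At a saturated station, $A$ has rate $c$ by Proposition~\ref{prop:min}, and $w(t)$ approaches $\Omega$ by Proposition~\ref{prop:ab} and \eqref{eq:wup}. At an underloaded station, $X(t)\to\lambda/\mu<n$. Hence, after a finite time, $R=w=0$ and the measures $A$ and $E$ coincide. This proves (a) and the first claim of (b).

Finally, apply the two-sided form of \eqref{eq:test} to \eqref{eq:Rb} and \eqref{eq:Z}. In \eqref{eq:Z}, the initial fluid and the fluid admitted by time $t-T$ contribute at most $\sup_s\cZ(s)(C_T)$, which is small for large $T$. This gives the rest of (b).
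\end{proof}

\section{Proof of the Convergence Rates}
\label{sec:rate}

Assumption~\ref{as:rate} is in force in this section. We again prove lower bounds first, now relative to a slowly decreasing function. For $\eps\in(0,1)$ and $\tau>0$, an \emph{$(\eps,\tau)$-weight} is a nonincreasing function $\psi:\R\to(0,1]$, equal to $1$ on $(-\infty,\tau]$, such that for every $i$,
\begin{align}
\max\{\psi(t-1),\ G_i*\psi(t),\ G_{e,i}*\psi(t)\}&\le(1+\eps)\psi(t),\quad t\in\R,\label{eq:w1}\\
\cZ_i(0)(C_t)&\le\eps\psi(t),\quad t\ge\tau.\label{eq:w2}
\end{align}
Suitable weights are constructed in Lemma~\ref{lem:weight}. For an integer $T\ge1$, \eqref{eq:w1} implies
\begin{equation}\label{eq:tail}
\sum_{k\ge T}G^c(k)\psi(t-k)\le\frac2\mu\int_{T-1}^\infty\psi(t-s)\,dG_e(s)\le\frac2\mu\big(\eps+G_e^c(T-1)\big)\psi(t).
\end{equation}

By Theorem~\ref{thm:conv}, there is a time $\tau_1$ from which on $R=0$ at underloaded stations, $Z=n$ at overloaded stations, and $w\le\omega+1$ and $F^c(w)\ge F^c(\omega)/2$ at all stations.

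Constants $K,K_1,K_2,\dots$ depend only on the network parameters, while $D$ may also depend on the solution. Neither depends on $\eps$, $\tau$ or $\psi$, and $K$ and $D$ may change from line to line. ``Small $\eps$'' means below a threshold that depends only on the network parameters. ``Large $\tau$'' means $\tau\ge\tau_1+K$. If $\psi$ is a weight, so is $\eta+(1-\eta)\psi$ for $\eta\in(0,1)$. In the next two proofs we may therefore assume $\inf\psi>0$ and let $\eta\downarrow0$ afterwards.

For $N\in\{E,A,S,L\}$, define the \emph{deficit}
\[
[N]=\min\{M\ge0:\hat N\ge-M\psi(t)\,dt\text{ on }\R\}.
\]
It is finite when $\inf\psi>0$. Since $N$ is a nonnegative measure, the inequality only has to be checked for the density $N'$. On $(-\infty,\tau]$ it holds with $M=\lambda$. Note also that
\begin{equation}\label{eq:abs}
|\hat N|\le\hat N+2[N]\psi(t)\,dt.
\end{equation}

\begin{proposition}\label{prop:def}
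For small $\eps$, large $\tau$ and every $(\eps,\tau)$-weight, all deficits are at most $K$, and $w_i(t)\ge\omega_i-K\psi(t)$ for all $i$ and $t\ge0$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1/2]$ with $\varrho(1+\delta)/(1-\delta)<1$.

\paragraph{Entrance into service.}
We claim that
\begin{equation}\label{eq:Adef}
[A]\le\max\{2c,(1+\delta)[E]\}\quad\text{if }\lambda\le c,\qquad [A]\le2c\quad\text{if }\lambda>c.
\end{equation}
At an underloaded station this is clear, because $A=E$ on $(\tau,\infty)$. At a saturated station,
\begin{equation}\label{eq:cap}
\int_{(-\infty,t]}G^c(t-s)\,\hat A(ds)=Z(t)-n-\cZ(0)(C_t)\le0,\qquad t\ge0,
\end{equation}
and the integral equals $-n$ for $t<0$. By \eqref{eq:abs}, the same integral against $|\hat A|$ is at most $4[A]\psi(t)/\mu$. Since $G^c$ is bounded below near zero, it follows that
\begin{equation}\label{eq:Aabs}
|\hat A|(t-1,t]\le K[A]\psi(t),\qquad t\in\R.
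\end{equation}

Suppose that $M=[A]$ violates \eqref{eq:Adef}, and consider the nonnegative measure
\[
\nu=\hat A/M+\psi(t)\,dt.
\]
We show that $\nu'$ is bounded below by a positive multiple of $\psi$, which contradicts the minimality of $M$. Let $\mathcal B=\{t>\tau:Z(t)=n\}$. Almost everywhere,
\begin{equation}\label{eq:nu}
\nu'\ge\tfrac\delta2\psi\ \text{ off }\mathcal B,\qquad \nu'\ge(G*\nu)'-\eps\psi\ \text{ on }\mathcal B.
\end{equation}
On $(-\infty,\tau]$, the first bound follows from $M>2c$. Times after $\tau$ outside $\mathcal B$ occur only at critical load, and there it follows from \eqref{eq:dich} and $M>(1+\delta)[E]$. The second bound follows from \eqref{eq:S}, \eqref{eq:dich} and \eqref{eq:w1}.

By \eqref{eq:Aabs}, $\nu(t-1,t]\le K\psi(t)$ for all $t$. For $t\in\mathcal B$ and $\eps\le n$, \eqref{eq:cap} and \eqref{eq:w2} give
\[
\int_{(-\infty,t]}G^c(t-s)\,\nu(ds)\ge\Big(\frac1\mu-\frac\eps M\Big)\psi(t)\ge\frac{\psi(t)}{2\mu}.
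\]
By \eqref{eq:tail}, there is then an integer $T_0$, depending only on the network, such that $\nu(t-T_0,t]\ge\psi(t)/(4\mu)$ for $t\in\mathcal B$ and small $\eps$. For any real $t$, the interval $(t-1,t]$ either meets $\mathcal B$ or is covered by the first bound in \eqref{eq:nu}. Hence
\begin{equation}\label{eq:window}
\nu(t-T_0-1,t]\ge\gamma_1\psi(t)\quad\text{for all }t\in\R,\qquad \gamma_1=\frac1{4\mu}\wedge\frac\delta2.
\end{equation}

Choose a bounded, compactly supported $g\ge0$ with $\int g>0$ and $g(s)\,ds\le dG(s)$. After multiplying $g$ by a small constant that depends only on the network, we have $g*\nu\le\frac\delta2\psi$. Both cases of \eqref{eq:nu} now give the linear inequality
\[
\nu'\ge g*\nu-\eps\psi\quad\text{a.e. on }\R.
\]
Since $\nu\ge\nu'\,dt$ and $g*\psi\le2\psi$, iteration gives $\nu'\ge g^{k*}*\nu-2^k\eps\psi$ for every $k$. The function $g*g$ is continuous and positive on some interval $(x_1,x_2)$. Its $m$th convolution power is therefore continuous and positive on $(mx_1,mx_2)$. So we can fix $k$ such that $g^{k*}\ge\gamma_2>0$ on an interval $[x_0,x_0+T_0+1]$ with $x_0\ge0$. By \eqref{eq:window} and the monotonicity of $\psi$,
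\[
\nu'\ge(\gamma_1\gamma_2-2^k\eps)\psi.
\]
The coefficient is positive for small $\eps$. This contradiction proves \eqref{eq:Adef}. From \eqref{eq:S} we also have
\begin{equation}\label{eq:Sdef}
[S]\le(1+\eps)[A].
\end{equation}

\paragraph{Abandonment.}
If $\lambda\le c$, then $[L]=0$ and $\omega=0$. Suppose $\lambda>c$, and put
\[
M_w=\sup_{t\ge0}\frac{(\omega-w(t))^+}{\psi(t)}<\infty.
\]
Fix an integer $T\ge2/(\kappa\delta)$. Let $(1+\eps)^{T+\omega+1}\le1+\delta$ and $\tau\ge T$. For $t>\tau$, set
\[
\ell=\big(\lambda-(1+\delta)[E]\psi(t)\big)^+,\qquad \zeta=\frac{2\lambda M_w\psi(t)}{T}\le\delta\lambda\kappa M_w\psi(t).
\]
Then $E\ge\ell\,ds$ on $[t-T-\omega,t]$. By \eqref{eq:Adef} and \eqref{eq:Aabs}, $A(I)\le c|I|+K\psi(t)$ for all intervals $I\subset[t-T,t]$. We claim that
\begin{equation}\label{eq:Fw}
\ell F(w(t)\wedge\omega)\ge\ell-c-\zeta-K\psi(t).
\end{equation}
This is trivial if $\ell\le c+\zeta$. Otherwise choose $x\in[0,\omega]$ with $\ell F^c(x)=c+\zeta$. Then $1-c/(\ell F^c(x))\ge\zeta/\lambda$, and $w(t-T)+\zeta T/\lambda\ge\omega\ge x$. Lemma~\ref{lem:wait} gives $w(t)\ge x-K\psi(t)$, and \eqref{eq:Fw} follows because $F$ is Lipschitz.

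The left-hand side of \eqref{eq:Fw} is at most $L'(t)$ for almost every $t$, by \eqref{eq:Lb}. It is also at most $r-\lambda\kappa(\omega-w(t))^+$, by \eqref{eq:slope}. The right-hand side is at least
\[
r-\big((1+\delta)[E]+\delta\lambda\kappa M_w+K\big)\psi(t).
\]
Times $t\le\tau$ contribute at most $r$ to $[L]$ and at most $\omega$ to $M_w$. Rearranging, we obtain
\begin{equation}\label{eq:Ldef}
\max\{[L],\lambda\kappa M_w\}\le\frac{1+\delta}{1-\delta}[E]+K.
\end{equation}

\paragraph{The network.}
For $\eps\le\delta$, the bounds \eqref{eq:Adef}, \eqref{eq:Sdef} and \eqref{eq:Ldef} give
\[
[S_j]+[L_j]\le\frac{1+\delta}{1-\delta}[E_j]+K
\]
at every station. By \eqref{eq:center}, $[E_i]\le\lambda_i+\sum_j(p_{ji}[S_j]+\tilde p_{ji}[L_j])$. Multiplying by $v_i$ and summing yields
\[
\sum_iv_i[E_i]\le\varrho\,\frac{1+\delta}{1-\delta}\sum_jv_j[E_j]+K.
\]
By the choice of $\delta$, $[E_i]\le K$ for every $i$. The other bounds follow from \eqref{eq:Adef}, \eqref{eq:Sdef} and \eqref{eq:Ldef}.
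\end{proof}

To obtain upper bounds, define the bounded function
\[
\xi(t)=\sum_i\big(|\hat E_i|+|\hat A_i|+|\hat S_i|+|\hat L_i|\big)(t-1,t],\qquad t\in\R.
\]

\begin{proposition}\label{prop:exc}
For small $\eps$, large $\tau$ and every $(\eps,\tau)$-weight, $\xi(t)+\Delta(t)\le D\psi(t)$ for all $t\ge\tau$.
\end{proposition}

\begin{proof}
Let $Z_\infty=a/\mu$, $Q_\infty=\lambda F_d(\omega)$ and $X_\infty=Z_\infty+Q_\infty$. Put
\[
V(t)=\sum_iv_i\big(X_i(t)-X_{i,\infty}\big),\qquad M=\sup_{t\ge0}\frac{V(t)^+}{\psi(t)}<\infty.
\]
For $t\ge\tau_1$, Proposition~\ref{prop:def}, \eqref{eq:Z} and \eqref{eq:Rb} give
\begin{equation}\label{eq:ZQ}
Z(t)\ge Z_\infty-K\psi(t),\qquad Q(t)\ge\lambda F_d(w(t))-K\psi(t).
\end{equation}
Since $w\ge\omega-K\psi$, we have $X_i-X_{i,\infty}\ge-K\psi$ and $V\ge-K\psi$ at these times.

We first bound the flows by the decrease of $V$. Equations \eqref{eq:mass} and \eqref{eq:abs} control $|\hat S_i|$ and $|\hat L_i|$, and \eqref{eq:center} then controls $|\hat E_i|$. For $|\hat A_i|$, use \eqref{eq:Aabs} at saturated stations and $A=E$ at the others. The result is
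\begin{equation}\label{eq:diss}
\xi(t)\le K_1\big(V(t-1)-V(t)\big)+K\psi(t),\qquad t\ge\tau_1+1.
\end{equation}
Since $\xi$ is bounded and $\psi=1$ on $(-\infty,\tau]$, this implies
\begin{equation}\label{eq:xi}
\xi\le(KM+D)\psi\quad\text{on }\R.
\end{equation}

Next we bound $V(t)$ by the past flows, for $t\ge\tau$. At every station, \eqref{eq:Z} and \eqref{eq:equil} give
\begin{equation}\label{eq:ZTV}
\|\cZ(t)-\cZ_\infty\|\le\cZ(0)(C_t)+\int_{(-\infty,t]}G^c(t-s)\,|\hat A|(ds)\le\psi(t)+\sum_{k\ge0}G^c(k)\xi(t-k).
\end{equation}
At an underloaded station, this bounds $X(t)-X_\infty$. At a saturated station, \eqref{eq:Lb} gives $L'(s)\ge\lambda F(w(s))-K\psi(s)$ for almost every $s\ge\tau_1$. By \eqref{eq:slope},
\[
\lambda\kappa(w(s)-\omega)^+\le|L'(s)-r|+K\psi(s).
\]
Hence some $s\in(t-1,t]$ satisfies $(w(s)-\omega)^+\le K(\xi(t)+\psi(t))$. For this $s$, we have $X(t)\le X(s)+\xi(t)$ by \eqref{eq:center}. Moreover, $Z\le n$ and \eqref{eq:Rb} give
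\[
X(s)-X_\infty\le\lambda(w(s)-\omega)^++|\hat E|([s-\omega-1,s]).
\]
Summing over the stations, we find that for every integer $T\ge\max_i\omega_i+2$,
\[
V(t)\le K\sum_{k=0}^{T-1}\xi(t-k)+K\sum_i\sum_{k\ge T}G_i^c(k)\xi(t-k)+K\psi(t),
\]
where $K$ does not depend on $T$.

Let $\tau\ge\tau_1+T$. Apply \eqref{eq:diss} to the first sum, which then telescopes. Apply \eqref{eq:xi} and \eqref{eq:tail} to the second. With $\vartheta=\eps+\max_iG_{e,i}^c(T-1)$, we obtain
\[
V(t)\le K_2\big(V(t-T)-V(t)\big)+K_3\vartheta M\psi(t)+D_T\psi(t),
\]
where the positive constants $K_2$ and $K_3$ do not depend on $T$. Thus, for $t\ge\tau$,
\[
(1+K_2)V(t)\le\big(K_2(1+\eps)^T+K_3\vartheta\big)M\psi(t)+D_T\psi(t).
\]
Choose $T$ large and then $\eps$ small, so that the coefficient of $M\psi(t)$ is at most $K_2+\frac12$. Since $V/\psi=V$ on $[0,\tau]$ and $V$ is bounded, we conclude that $M\le D$.

Now \eqref{eq:xi} gives $\xi\le D\psi$, and \eqref{eq:ZTV} with \eqref{eq:tail} gives $\|\cZ(t)-\cZ_\infty\|\le D\psi(t)$. Each term of $V$ is at least $-K\psi$, so each is at most $D\psi$. By \eqref{eq:ZQ}, at a saturated station,
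\[
\lambda\big(F_d(w(t))-F_d(\omega)\big)\le D\psi(t).
\]
As $F^c(w(t))\ge F^c(\omega)/2>0$, this yields $w(t)-\omega\le D\psi(t)$. The opposite bound is in Proposition~\ref{prop:def}. Finally, $\cR(t)$ is a mixture of translates of $F$ over the arrival times of the fluid in the virtual buffer. By \eqref{eq:fcfs},
\[
\|\cR(t)-\cR_\infty^\omega\|\le|\hat E|([t-w(t),t])+\lambda|w(t)-\omega|\le D\psi(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Parts (a) and (b) follow from Proposition~\ref{prop:exc} with the weights of Lemma~\ref{lem:weight}. It remains to prove the lower bound in (c). We work at station $j$, so that $dH(y)=\mu G^c(y)\,dy$. For $x\ge1$,
\begin{equation}\label{eq:gap}
\Delta(t)\ge\cZ_\infty(C_x)-\cZ(t)(C_x)=\frac a\mu H^c(t+x)-\cZ(0)(C_{t+x})-\int_{(0,t]}G^c(x+t-s)\,\hat A(ds).
\end{equation}
On $[0,\infty)$, the ratio $\xi(u)/H^c(u)$ is bounded by Proposition~\ref{prop:exc}, and so is $H^c(u)/H^c(u+1)$. Hence, with a constant $D_0$ independent of $x$ and $t$, the integral in \eqref{eq:gap} is at most
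\begin{align*}
\sum_{0\le k<t}G^c(x+k)\xi(t-k)&\le D_0\int_{x-1}^{t+x}H^c(t+x-y)\,dH(y)\\
&\le D_0\big[(H*H)^c(t+x)-(1+H(x-1))H^c(t+x)\big]\\
&=D_0\big(H^c(x-1)+o(1)\big)H^c(t)
\end{align*}
as $t\to\infty$. Divide \eqref{eq:gap} by $H^c(t)$, and let $t\to\infty$ and then $x\to\infty$. This gives $\liminf\Delta(t)/H^c(t)\ge a_j/\mu_j>0$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Both theorems rest on the fact that a many-server station with nonlattice service times preserves asymptotic lower bounds on its input, dividing them between service and abandonment as the traffic equation prescribes. Such bounds can be carried around feedback loops, and the mass balance turns them into two-sided estimates. Our analysis is confined to the fluid model of an open network with one class at each station. Closed networks, class-dependent routing and limit theorems for the underlying stochastic networks are not treated here.

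\appendix

\section{Some Auxiliary Lemmas}
\label{sec:aux}

\paragraph{Existence of solutions.}
Since the model allows atoms and routing after abandonment, we include a direct construction.

\begin{lemma}\label{lem:exist}
For every valid initial condition, the system \eqref{eq:R}--\eqref{eq:route} has a solution.
\end{lemma}

\begin{proof}
For $h\in(0,1)$, we construct functions $E^h$ and $B^h$ that change after time $0$ only at the times $h,2h,\dots$. The other processes are defined by \eqref{eq:R}--\eqref{eq:SL}. Since $F(0)=G(0)=0$, the values $S^h(kh)$ and $L^h(kh)$ do not depend on the arrivals and admissions at time $kh$. Define $E^h(kh)$ by \eqref{eq:route}, and then raise $B^h(kh)$ until $Z^h(kh)=n$ or $B^h(kh)=E^h(kh)$. Thus \eqref{eq:idle} and \eqref{eq:route} hold at the grid points, and $Z^h\le n$ everywhere.

The inequality $G^c(u)A^h(t-u,t]\le n$ bounds $A^h$ and $S^h$ on compact sets, uniformly in $h$. Since $L^h\le E^h$, \eqref{eq:route} and Assumption~\ref{as:open} bound $E^h$ and $B^h$ as well. By Helly's theorem, along a sequence $h\downarrow0$ they converge to right-continuous functions $E$ and $B$ at continuity points. Their inverses converge almost everywhere. Since $F$ is continuous, $A^h$ and $L^h$ converge outside a countable set to the processes defined by $E$ and $B$. By \eqref{eq:S}, so does $S^h$. All these functions are monotone, so outside a countable set of times $t$ the convergence also holds along grid points tending to $t$. Hence \eqref{eq:idle} and \eqref{eq:route} hold for all but countably many $t>0$, and for all $t>0$ by right-continuity.

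It remains to check that the limit has no additional jump at time $0$. For $t\le1$,
\[
S^h(t)\le\cZ(0)((0,t])+G(t)A^h(1),\qquad L^h(t)\le E^h(1)\sup_x\big(F(x+t)-F(x)\big).
\]
Both bounds vanish as $t\downarrow0$, uniformly in $h$. So $E(0)$ has its prescribed value. If $E(0)=0$, then $B(0)=0$. Otherwise the pool is initially full, so $A^h\le S^h$ and $A(0)=0$. Validity and \eqref{eq:A} then give $B(0)=0$.
\end{proof}

\paragraph{Uniform bounds.}
The next lemma does not require finite mean patience times.

\begin{lemma}\label{lem:bound}
At every station, the masses of unit intervals under $E$, $A$, $S$ and $L$ are uniformly bounded, $\sup_t\cZ(t)(C_x)\to0$ as $x\to\infty$, and $R$ and $X$ are bounded.
\end{lemma}

\begin{proof}
The bound on $A$ follows from $G^c(h)A(t-h,t]\le n$ with $G^c(h)>0$, and the bound on $S$ follows from \eqref{eq:S}. Let $m_i(T)=\sup_{t\le T}E_i(t-1,t]<\infty$. By \eqref{eq:route} and \eqref{eq:Lb}, $m_i(T)\le D+\sum_j\tilde p_{ji}m_j(T)$, with $D$ independent of $T$. Multiplying by $v_i$ and summing bounds $m_i(T)$ uniformly in $T$. This bounds $E$, and hence $L$. The second claim follows from
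\[
\cZ(t)(C_x)\le\cZ(0)(C_x)+D\sum_{k\ge0}G^c(x+k).
\]

Now choose $T$ with $\sup_t\cZ(t)(C_T)\le n/2$. Let $m=\sup_tE(t,t+T]$, choose $x>0$ with $mF^c(x)<n/2$, and let $m'=\sup_tE(t-x,t+T]$. Suppose $R(t+T)>m'$. Then
\[
n=Z(t+T)\le\cZ(t)(C_T)+A(t,t+T],
\]
so $A(t,t+T]\ge n/2$. Also $B(t+T)<E(t-x)$, so every label scheduled in $(t,t+T]$ has waited at least $x$. Therefore $n/2\le F^c(x)B(t,t+T]$. This forces $B(t,t+T]>m$, and so $R(t+T)\le R(t)$. We have shown that $R(t+T)\le\max\{R(t),m'\}$ for all $t\ge0$. Hence $R$ is bounded, and so is $X\le R+n$.
\end{proof}

\paragraph{A comparison result for the waiting time.}
This estimate is used in the proofs of both theorems.

\begin{lemma}\label{lem:wait}
Let $t\ge T>0$, $x\ge0$, $\eta\ge0$ and $\ell F^c(x)\ge c$. Suppose that $E(I)\ge\ell|I|-\eta$ for all intervals $I\subset[t-T-x,t]$, and $A(I)\le c|I|+\eta$ for all intervals $I\subset[t-T,t]$. Then
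\[
w(t)\ge\min\Big\{x,\ w(t-T)+\Big(1-\frac{c}{\ell F^c(x)}\Big)T\Big\}-\frac{2\eta}{c}.
\]
\end{lemma}

\begin{proof}
We may assume $w(t)<x$. If $w\ge x$ somewhere in $[t-T,t]$, let $u$ be the supremum of such times and put $y=x$. Otherwise put $u=t-T$ and $y=w(u)<x$. Consider a label $b$ with $e(b)\in I=(u-y,t-w(t))$.

By \eqref{eq:fcfs}, $\sigma(b)\le t$. In both cases there are times $s\le u$, equal or arbitrarily close to $u$, with $\theta(s)\le u-y<e(b)$. Hence $\sigma(b)\ge u$. Next let $s=e(b)+x$, so that $s>u$. If $s\le t$, then $w(s)<x$, so $e(b)<\theta(s)$ and $\sigma(b)\le s$. If $s>t$, then $\sigma(b)\le s$ as well. Thus the label is scheduled in $[u,t]$ after waiting at most $x$.

It follows from \eqref{eq:A} that $F^c(x)E(I)\le A([u,t])$. The hypotheses now give
\[
\ell F^c(x)\big(t-u+y-w(t)\big)\le c(t-u)+2\eta.
\]
Solving for $w(t)$ proves the claim in both cases.
\end{proof}

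\paragraph{Construction of the weights.}

\begin{lemma}\label{lem:weight}
Let $\eps\in(0,1)$. For all sufficiently large $\tau$, the following are $(\eps,\tau)$-weights:
\begin{enumerate}
\item[(a)] $\psi(t)=e^{-\gamma'(t-\tau)^+}$ under the hypothesis of Theorem~\ref{thm:rate}(a), for some $\gamma'>0$ depending only on $\eps$, $\gamma$ and the $G_i$;
\item[(b)] $\psi(t)=H^c(t\vee\tau)/H^c(\tau)$ under the hypothesis of Theorem~\ref{thm:rate}(b).
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be any of the distributions $G_i$ and $G_{e,i}$. Since $\mu_iG_i^c(t)\le G_{e,i}^c(t-1)$ for $t\ge1$, the tail of $\pi$ is $O(e^{-\gamma t})$ in case (a) and $O(H^c(t))$ in case (b). For $t\ge\tau$, the ratio $\cZ_i(0)(C_t)/\psi(t)$ is at most a constant times $e^{-\gamma\tau}$ or $H^c(\tau)$, respectively. This gives \eqref{eq:w2} for large $\tau$.

In case (a), $\psi(t-s)\le e^{\gamma's}\psi(t)$ for $s\ge0$. So \eqref{eq:w1} holds once $\gamma'\in(0,\gamma)$ is small enough that $e^{\gamma'}$ and all the integrals $\int e^{\gamma's}d\pi(s)$ are at most $1+\eps$.

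In case (b), \eqref{eq:w1} is trivial for $t\le\tau$. For $t>\tau$, the bound on $\psi(t-1)$ follows from $H^c(t-1)/H^c(t)\to1$. Let $\pi^c\le D_1H^c$, and let $t>\tau\ge2x>0$. The function $s\mapsto\mathbf 1\{s>x\}H^c((t-s)\vee x)$ is nonnegative and nondecreasing, so
\[
\int H^c((t-s)\vee\tau)\,d\pi(s)\le H^c(t-x)+D_1\int_{(x,\infty)}H^c((t-s)\vee x)\,dH(s).
\]
The last integral is the probability that two independent variables with distribution $H$ both exceed $x$ and have sum greater than $t$. It is at most
\[
(H*H)^c(t)-2H(x)H^c(t)=\big(2H^c(x)+o(1)\big)H^c(t).
\]
Hence $\pi*\psi(t)\le(1+2D_1H^c(x)+o(1))\psi(t)$, where the $o(1)$ term vanishes as $t\to\infty$ and does not depend on $\tau$. Choose $x$ with $2D_1H^c(x)<\eps/2$, and then take $\tau$ large.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Atar et~al.(2023)]{AKKR2023}
R.~Atar, W.~Kang, H.~Kaspi and K.~Ramanan. Large-time limit of nonlinearly coupled measure-valued equations that model many-server queues with reneging. \emph{SIAM J. Math. Anal.} 55:7189--7239, 2023. arXiv:2107.05226.

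\bibitem[Foss et~al.(2013)]{FKZ2013}
S.~Foss, D.~Korshunov and S.~Zachary. \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed. Springer, 2013.

\bibitem[Goodman and Massey(1984)]{GM1984}
J.~B. Goodman and W.~A. Massey. The non-ergodic Jackson network. \emph{J. Appl. Probab.} 21:860--869, 1984.

\bibitem[Kang(2026)]{Kang2026}
W.~Kang. Long time limits of fluid models for many-server queues with abandonment via nonlinear Volterra equations. \emph{Stochastic Systems}, 2026. doi:10.1287/stsy.2025.0096.

\bibitem[Kang and Pang(2024)]{KP2024}
W.~Kang and G.~Pang. Fluid model of a many-server queueing network with abandonment and Markovian routing. Manuscript, 2024.

\bibitem[Kang and Ramanan(2010)]{KR2010}
W.~Kang and K.~Ramanan. Fluid limits of many-server queues with reneging. \emph{Ann. Appl. Probab.} 20:2204--2260, 2010.

\bibitem[Kaspi and Ramanan(2011)]{KaR2011}
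H.~Kaspi and K.~Ramanan. Law of large numbers limits for many-server queues. \emph{Ann. Appl. Probab.} 21:33--114, 2011.

\bibitem[Liu and Whitt(2011a)]{LW2011a}
Y.~Liu and W.~Whitt. A network of time-varying many-server fluid queues with customer abandonment. \emph{Oper. Res.} 59:835--846, 2011.

\bibitem[Liu and Whitt(2011b)]{LW2011b}
Y.~Liu and W.~Whitt. Large-time asymptotics for the $G_t/M_t/s_t+GI_t$ many-server fluid queue with abandonment. \emph{Queueing Syst.} 67:145--182, 2011.

\bibitem[Liu and Whitt(2011c)]{LW2011c}
Y.~Liu and W.~Whitt. Nearly periodic behavior in the overloaded $G/D/s+GI$ queue. \emph{Stochastic Systems} 1:340--410, 2011.

\bibitem[Long and Zhang(2014)]{LZ2014}
Z.~Long and J.~Zhang. Convergence to equilibrium states for fluid models of many-server queues with abandonment. \emph{Oper. Res. Lett.} 42:388--393, 2014. arXiv:1308.5318.

\bibitem[Long and Zhang(2019)]{LZ2019}
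Z.~Long and J.~Zhang. A note on many-server fluid models with time-varying arrivals. \emph{Probab. Engrg. Inform. Sci.} 33, 2019. arXiv:1806.00773.

\bibitem[Mandelbaum et~al.(1998)]{MMR1998}
A.~Mandelbaum, W.~A. Massey and M.~I. Reiman. Strong approximations for Markovian service networks. \emph{Queueing Syst.} 30:149--201, 1998.

\bibitem[Rudin(1991)]{Rudin1991}
W.~Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.

\bibitem[Whitt(2006)]{Whitt2006}
W.~Whitt. Fluid models for multiserver queues with abandonments. \emph{Oper. Res.} 54:37--54, 2006.

\bibitem[Zhang(2013)]{Zhang2013}
J.~Zhang. Fluid models of many-server queues with abandonment. \emph{Queueing Syst.} 73:147--193, 2013.

\end{thebibliography}

\end{document}
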